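# Sharp sampling thresholds for structured functional additive regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional additive models regress a scalar response on principal component scores, which must be recovered from noisy measurements of each curve. Zhu, Yao and Zhang (2014) obtained the rate $n^{-2/5}$ when each of $n$ curves is measured $m\gtrsim n^{5/4}$ times. We show that $m\gtrsim n^{3/5}$ is both sufficient and necessary. More generally, for all $m\ge(\log n)^3$ the minimax rate is
$$n^{-2/5}+(nm)^{-1/4}+(m\log n)^{-3/4}.$$
It is attained by a convex penalized criterion that multiplies residuals computed from two interleaved halves of each curve. The eigenfunctions and error laws are unknown, and the scores need not have a density. The usual plug-in criterion can fail whenever $m=o(n^{4/5})$. When the scores have a regular density, the threshold falls to $n^{2/5}$.

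**Keywords:** Additive models; Errors in variables; Functional data analysis; Minimax rate; Phase transition; Reproducing kernel Hilbert space.

## 1. Introduction

Functional data are modelled as curves but recorded as finitely many noisy values. A basic question is how many values per curve are needed before one can do as well as with complete curves. Sharp answers are known for the mean function (Cai and Yuan, 2011), and for functional linear regression and principal component analysis (Yan and Yao, 2026a,b). Dang et al. (2027) answer an analogous question for high-dimensional linear regression with vanishing covariate noise.

We study the question for the functional additive model of Müller and Yao (2008),
$$E(Y\mid X)=b_0+\sum_k f_k(\xi_k),\tag{1}$$
where the $\xi_k$ are the functional principal component (FPC) scores of $X$. The closest earlier result is Theorem 1 of Zhu, Yao and Zhang (2014), henceforth ZYZ. They fit a fixed number of components by inserting estimated scores into the COSSO criterion of Lin and Zhang (2006). They obtain the rate $n^{-2/5}$ without assuming that the scores have a density. Their sampling condition, however, forces $m\gtrsim n^{5/4}$ measurements per curve.

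Later work has widened the model. Wong et al. (2019) allow multivariate curves, a linear part and a diverging number of scores. Han et al. (2018) and Jeon and Van Bever (2022) analyse smooth backfitting with estimated scores. These methods insert the scores without correction, and rely on the score errors being small. Jiao and McKeague (2026) treat infinitely many exactly observed scores in a fixed basis. Deconvolution theory (Fan and Truong, 1993; Han and Park, 2018) covers large errors, but with a known error law and a regular design density. To our knowledge, the sampling frequency that model (1) requires has not been determined.

We determine it in the setting of ZYZ, together with the minimax rate below the threshold. The threshold $n^{3/5}$ comes from the term $(nm)^{-1/4}$, which is the cost of learning a slope within a narrow cluster of scores. At the threshold each score has an error of order $n^{-3/10}$, much larger than the error $n^{-2/5}$ of the fitted function. We also prove the conclusions of ZYZ for their own estimator under weaker conditions.

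Several tools are borrowed. Correcting a criterion for measurement error is the idea of Nakamura (1990), and Datta and Zou (2017) restore convexity after such a correction. Yao et al. (2005) use products of distinct measurements to remove noise from a covariance. The upper bounds use the effective dimension, as in Caponnetto and De Vito (2007). The lower bounds draw on Assouad's method (Tsybakov, 2009), nearly coincident mixture components (Chen, 1995), moment matching (Cai and Low, 2011) and individual lower rates (Györfi et al., 2002, Chapter 3).

Section 2 gives the method and its properties, and Section 3 discusses their scope. Appendix A specifies the estimation procedure. Appendix B contains the remaining assumptions and all proofs.

## 2. Functional additive regression with noisy scores

Let $(X_i,y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ is a random function on $[0,1]$ with mean $\mu$ and covariance $G$. Write $(\lambda_k,\phi_k)$ for the ordered eigenpairs of $G$, and $z_{ik}=\lambda_k^{-1/2}\langle X_i-\mu,\phi_k\rangle_{L^2}$ for the standardized scores. We observe $y_i$ and $x_{ij}=X_i(t_{ij})+e_{ij}$.

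The times $t_{ij}$ may be irregular and may differ between subjects. Each cell $((j-1)/m,j/m]$, $j=1,\dots,m$, must contain at least two times for each subject. Up to a constant factor in $m$, this is the mesh condition of ZYZ.

### 2.1. Proposed methodology

Fix an integer $s$ and a distribution function $\Psi$, and put $\boldsymbol\zeta_i=(\Psi(z_{i1}),\dots,\Psi(z_{is}))$. Let $\bar H$ be the second-order Sobolev space of functions on $[0,1]$ with integral zero, normed by $\|g\|^2=(\int g')^2+\int(g'')^2$. The reproducing kernel Hilbert space $\mathcal F^s$ consists of the functions $f(\boldsymbol\zeta)=b+\sum_{k\le s}f_k(\zeta_k)$ with $f_k\in\bar H$. Its norm and the COSSO penalty are
$$\|f\|^2=b^2+\sum_k\|f_k\|^2,\qquad J(f)=\sum_k\|f_k\|.$$
The model is that of ZYZ:
$$y_i=f_0(\boldsymbol\zeta_i)+\epsilon_i,\qquad f_0\in\mathcal F^s.\tag{2}$$

A score estimated from $m$ measurements has error variance of order $1/m$. This variance enters a squared residual and acts as an unintended penalty on slopes. We avoid it by splitting the measurements of each curve into two halves, computing score estimates $\hat w_{ik}^a$ from each half $a=1,2$, and multiplying the two residuals.

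A smaller bias remains, because the noise blurs each component. For small $m$ we reduce it by partial deconvolution. For $u=f_k\circ\Psi$, let $\tilde u(\omega)=(2\pi)^{-1}\int u'(x)e^{-\mathrm i\omega x}dx$. Given a cap $M\ge1$ and a variance $v\ge0$, set
$$d_v(\omega)=\begin{cases}\min(e^{v\omega^2/2},M),&|\omega|\le m^{2/3},\\ 1,&|\omega|>m^{2/3},\end{cases}$$
$$(A_vu)(x)=u(x)+\int\tilde u(\omega)\frac{d_v(\omega)-1}{\mathrm i\omega}e^{\mathrm i\omega x}d\omega.\tag{3}$$
With $\hat v_k$ an estimate of the error variance of the $k$th score, our two substitutes for $f(\boldsymbol\zeta_i)$ are
$$\hat L_i^af=b+\sum_{k=1}^s\{A_{\hat v_k}(f_k\circ\Psi)\}(\hat w_{ik}^a),\qquad a=1,2.\tag{4}$$
When $M=1$, these simply evaluate $f$ at the estimated transformed scores.

**Algorithm.**

*Step 1.* Compute $\hat w_{ik}^a$ and $\hat v_k$ as in Appendix A.

*Step 2.* Put $q(g)=n^{-1}\sum_i(\hat L_i^1g)(\hat L_i^2g)$ and $\hat\kappa=\max\{0,-\inf_{\|g\|=1}q(g)\}$.

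*Step 3.* With $\bar y$ the mean response, $\rho>0$ and $\tau\ge0$, let $\hat f$ minimize over $\mathcal F^s$
$$\frac1n\sum_{i=1}^n(y_i-\hat L_i^1f)(y_i-\hat L_i^2f)+(\hat\kappa+\rho)\|f-\bar y\|^2+\tau^2J(f).\tag{5}$$

The choice of $\hat\kappa$ makes (5) strongly convex, so $\hat f$ exists and is unique.

### 2.2. Theoretical properties

We use the empirical norm $\|g\|_n^2=n^{-1}\sum_ig(\boldsymbol\zeta_i)^2$ of ZYZ, and also $\|g\|_P^2=\int g^2dP$, where $P$ is the law of $\boldsymbol\zeta_1$. We assume the following.

**(A1)** $E(\epsilon_i\mid X_i)=0$, $E(\epsilon_i^2\mid X_i)\le C_0$ and $J(f_0)\le C_0$.

**(A2)** The density $\Psi'$ is positive, bounded and locally absolutely continuous, with $\Psi''\in L^2(\mathbb R)$.

Condition (A2) is stronger than its counterpart in ZYZ. It concerns only a transformation chosen by the analyst, and it holds for the normal, logistic and Student distribution functions. Conditions (B1)–(B3) on the curves, measurement errors and times are in Appendix B.

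Let $\mathcal P$ be the class of models satisfying (2), (A1), (B1) and (B2). Limits are taken as $n\to\infty$ and $m=m_n\to\infty$. Define
$$r_{n,m}=n^{-4/5}+(nm)^{-1/2}+(m\log n)^{-3/2}.\tag{6}$$

**Theorem 1.** *Assume (A1), (A2), (B1)–(B3) and $m\ge(\log n)^3$. Take $M=n^{1/10}$, $\rho\asymp r_{n,m}$ and $\tau^2\lesssim\rho$. Then, uniformly over $\mathcal P$ and the observation times,*
$$\|\hat f-f_0\|_n^2+\|\hat f-f_0\|_P^2=O_p(r_{n,m}),\qquad J(\hat f)=O_p(1).$$
*If $m\ge n^{1/2}$, the same holds with $M=1$.*

For the lower bounds, all subjects are measured at the times $(2j-1)/(4m)$, $j=1,\dots,2m$, and $C_0$ is sufficiently large in terms of $s$. We write $\|\cdot\|_*$ for either of the two norms. An estimator $\check f$ may use the laws of $X_i$ and $e_{ij}$ as well as the data.

**Theorem 2.** *Assume (A2).*

*(i) There is $c>0$ such that, for all large $n$ and all $m\ge(\log n)^3$,*
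$$\inf_{\check f}\sup_{\mathcal P}\Pr\big(\|\check f-f_0\|_*^2\ge c\,r_{n,m}\big)\ge2^{-9}.$$

*(ii) Suppose that $\liminf m/n^{3/5}=0$. For every sequence of estimators there is a member of $\mathcal P$, not depending on $n$, under which $\|\check f-f_0\|_*$ is not $O_p(n^{-2/5})$. It can be chosen with infinitely differentiable curves and independent standard normal errors $\epsilon_i$ and $e_{ij}$.*

Thus the rate $n^{-2/5}$ is attainable exactly when $m\gtrsim n^{3/5}$, whether it is required uniformly or at each fixed model. There are three regimes.

| Sampling frequency | Minimax rate |
|---|---|
| $m\gtrsim n^{3/5}$ | $n^{-2/5}$ |
| $n^{1/2}(\log n)^{-3/2}\lesssim m\lesssim n^{3/5}$ | $(nm)^{-1/4}$ |
| $(\log n)^3\le m\lesssim n^{1/2}(\log n)^{-3/2}$ | $(m\log n)^{-3/4}$ |

The least favourable scores in the last two regimes are clustered. A regular density lowers the threshold.

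**Theorem 3.** *(i) Assume (A1), (A2), (B1)–(B3), and that $P$ has a density between $1/C_0$ and $C_0$ on $[0,1]^s$. Take $M=1$, $\rho\asymp n^{-4/5}+m^{-2}$ and $\tau^2\lesssim\rho$. Then the conclusions of Theorem 1 hold over this subclass with $n^{-4/5}+m^{-2}$ in place of $r_{n,m}$.*

*(ii) Let $\Psi$ be the standard normal distribution function, so that $P$ is uniform for Gaussian curves. Over the members of $\mathcal P$ with Gaussian curves and errors, Theorem 2(i) holds for all $m\ge s$ with $n^{-2/3}m^{-1/3}$ in place of $r_{n,m}$.*

Since $n^{-2/3}m^{-1/3}\lesssim n^{-4/5}$ only if $m\gtrsim n^{2/5}$, the minimax threshold in this case is $n^{2/5}$.

Finally, consider the criterion of ZYZ. Let $\hat{\boldsymbol\zeta}_i\in[0,1]^s$ be any score estimates computed from the $x_{ij}$, and put $\Delta_n^2=n^{-1}\sum_i|\hat{\boldsymbol\zeta}_i-\boldsymbol\zeta_i|^2$. Let $\hat f_{\rm pl}$ minimize $n^{-1}\sum_i\{y_i-f(\hat{\boldsymbol\zeta}_i)\}^2+\tau^2J(f)$ over $\mathcal F^s$.

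**Proposition 1.** *(i) Assume (A1) and (B2). If $\Delta_n=O_p(n^{-2/5})$ and $\tau^2\asymp n^{-4/5}$, then*
$$\|\hat f_{\rm pl}-f_0\|_n=O_p(n^{-2/5}),\qquad J(\hat f_{\rm pl})=O_p(1).\tag{7}$$
*If $J(f_0)=0$ and $\tau^2\asymp n^{-1/2}$, both quantities are $O_p(n^{-1/2})$, whatever the size of $\Delta_n$.*

*(ii) Assume (A2), $s=1$ and $m=o(n^{4/5})$. Compute the scores by the midpoint rule from the true $\mu,\phi_1,\lambda_1$. There is a sequence of models in $\mathcal P$ along which (7) fails for every choice of $\tau$, even a data-driven one.*

Equation (15) of ZYZ gives $\Delta_n=O_p(n^{-1/2})$ under their conditions, so part (i) recovers their theorem. For the scores $\Psi(\hat w_{ik}^1)$, Lemma 1 below gives $\Delta_n^2=O_p(n^{-1}+m^{-1})$, so $m\gtrsim n^{4/5}$ already suffices. Part (ii) shows why a new criterion is needed to go further.

None of our upper bounds uses sub-Gaussian errors or condition (a.1) of ZYZ. That condition bounds pointwise derivatives by an $L^2$ norm, and narrow bumps show that it cannot hold uniformly over $\mathcal F^s$.

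## 3. Discussion

Three sampling frequencies govern the rate $n^{-2/5}$. The plug-in criterion needs $n^{4/5}$ in the worst case, the best estimator needs $n^{3/5}$, and a regular score density reduces this to $n^{2/5}$. Estimating the eigenfunctions does not change the minimax rate. Deconvolution is needed only for the logarithmic gain in the third regime.

As in ZYZ, $s$ is fixed and the loss evaluates the fitted function at the true scores. Prediction from a new noisy curve carries that curve's score error in addition. We do not address consistent component selection, data-driven tuning or numerical performance. Theorem 3 locates its threshold but does not give the exact rate below it. The lower bound for the third term of (6) uses bounded regression errors with conditional mean zero and variance one that are not independent of $X$. All the other lower bounds use independent normal errors.

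## Appendix A: The estimation procedure

For each subject, select two observation times in each cell by a fixed rule. Let $Z_i^a$ be the step function whose value on a cell is the $a$th selected measurement. Define
$$\hat\mu=\frac1{2n}\sum_i(Z_i^1+Z_i^2),\qquad \hat\nu^2=\frac1{2n}\sum_i\|Z_i^1-Z_i^2\|_{L^2}^2,$$
$$\hat\Gamma=\frac1{2n}\sum_i(Z_i^1\otimes Z_i^2+Z_i^2\otimes Z_i^1),\qquad \hat G=\hat\Gamma-\hat\mu\otimes\hat\mu.$$
Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs for the $s$ largest eigenvalues of $\hat G$. We use the customary sign convention $\langle\hat\phi_k,\phi_k\rangle_{L^2}\ge0$. Set
$$\hat w_{ik}^a=\hat\lambda_k^{-1/2}\langle Z_i^a-\hat\mu,\hat\phi_k\rangle_{L^2},\qquad \hat v_k=\hat\nu^2/(m\hat\lambda_k).$$
If $\hat\lambda_s\le0$, an event of vanishing probability, put $\hat f=\bar y$.

Problem (5) is finite dimensional. Indeed, projecting $f_k$ onto the span of the $2n$ representers of its contributions to (4) leaves the loss unchanged and cannot increase either penalty. Since $q$ has finite rank, $\hat\kappa$ comes from a matrix eigenvalue problem.

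## Appendix B: Technical assumptions and proofs

**(B1)** The paths of $X$ are continuous, $EX(t)^4\le C_0$ and $E\{X(t)-X(t')\}^2\le C_0|t-t'|^2$. Moreover $\lambda_k-\lambda_{k+1}\ge1/C_0$ for $k\le s$.

**(B2)** The $e_{ij}$ are i.i.d. and independent of all the $(X_i,y_i)$, with mean zero, variance $\nu^2$ and $Ee_{ij}^4\le C_0$.

**(B3)** The times are non-random, and each of the $m$ cells contains at least two for each subject.

By Sobolev embedding, the path and moment conditions in (B1) follow from condition (b.1) of ZYZ. Their Lemmas 1 and 2 also require positive eigenvalue gaps.

Constants below depend only on $s$, $C_0$, $\Psi$ and the constants in the tuning rules. We identify continuous linear functionals on $\mathcal F^s$ with their representers, and give tensors the Hilbert–Schmidt norm. We often use $\|f_k\|_\infty+\|f_k'\|_\infty\lesssim\|f_k\|$. We also use the *variance identity*
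$$E\Big\|n^{-1}\sum_iY_i\Big\|^2=n^{-2}\sum_iE\|Y_i\|^2$$
for independent centred elements of a Hilbert space.

**Lemma 1.** *Assume (B1)–(B3). For large $m$ there are non-random $v_k$ with $0\le v_k\lesssim1/m$, and variables $w_{ik}^a=\bar z_{ik}^a+U_{ik}^a$, with the following properties.*

*(i) $\bar z_{ik}^a$ is a function of $X_i$, and $E(\bar z_{ik}^a-z_{ik})^2\lesssim m^{-2}$.*

*(ii) $U_{ik}^a$ is a function of the measurement errors in $Z_i^a$, with mean zero and variance $O(1/m)$. Its characteristic function $\chi_k$ does not depend on $i$ or $a$, and*
$$|e^{v_k\omega^2/2}\chi_k(\omega)-1|\lesssim|\omega|^3m^{-2}+\omega^2m^{-3},\qquad|\omega|\le m^{2/3}.\tag{8}$$

*(iii) $\hat v_k-v_k=O_p(n^{-1/2}m^{-1})$, and $\hat w_{ik}^a-w_{ik}^a=\langle Z_i^a,\beta_k\rangle_{L^2}+\beta_{0k}$ with $\|\beta_k\|_{L^2}+|\beta_{0k}|=O_p(n^{-1/2})$.*

*Proof.* Split $Z_i^a=X_i^a+e_i^a$ into its signal and noise step functions. Put $\bar\mu=E\hat\mu$, $\bar G=E\hat\Gamma-\bar\mu\otimes\bar\mu$ and $\bar\nu^2=E\hat\nu^2$. The two noise functions are independent and centred, so (B1) gives
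$$\|\bar\mu-\mu\|_\infty+\|\bar G-G\|_\infty\lesssim m^{-1},\qquad|\bar\nu^2-\nu^2|\lesssim m^{-2}.$$
Since $E\|Z_i^a\|_{L^2}^4\lesssim1$, the variance identity shows that $\hat\mu-\bar\mu$, $\hat G-\bar G$ and $\hat\nu^2-\bar\nu^2$ all have norm $O_p(n^{-1/2})$.

By the Weyl and Davis–Kahan inequalities, a small self-adjoint perturbation of norm $\eta$ moves a simple isolated eigenvalue by at most $\eta$. It moves the aligned unit eigenfunction by at most a constant times $\eta$ divided by the spectral gap. Hence, for $k\le s$, the eigenpairs $(\bar\lambda_k,\bar\phi_k)$ of $\bar G$ are within $O(1/m)$ of those of $G$, and within $O_p(n^{-1/2})$ of those of $\hat G$. Define $v_k=\bar\nu^2/(m\bar\lambda_k)$ and
$$\bar z_{ik}^a=\bar\lambda_k^{-1/2}\langle X_i^a-\bar\mu,\bar\phi_k\rangle_{L^2},\qquad U_{ik}^a=\bar\lambda_k^{-1/2}\langle e_i^a,\bar\phi_k\rangle_{L^2}.$$
Parts (i) and (iii) follow, using $E\|X_i^a-X_i\|_{L^2}^2\lesssim m^{-2}$.

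The kernel $\bar G$ is bounded and constant on products of cells. By the eigenvalue equation, $\bar\phi_k$ is bounded and constant on cells. Thus $U_{ik}^a$ is a linear combination of $m$ errors whose coefficients are $O(1/m)$ and have sum of squares $1/(m\bar\lambda_k)$. For small $|t|$ we have $\log Ee^{\mathrm ite_{ij}}=-\nu^2t^2/2+O(|t|^3)$. Therefore, for $|\omega|\le m^{2/3}$,
$$v_k\omega^2/2+\log\chi_k(\omega)=O(|\omega|^3m^{-2}+\omega^2m^{-3}).$$
The right-hand side is bounded, and exponentiating gives (8). □

Let $K_i$ denote evaluation at $\boldsymbol\zeta_i$. Define $L_i^a$ by (4) with $(w_{ik}^a,v_k)$ in place of $(\hat w_{ik}^a,\hat v_k)$. Then
$$D_i^a:=\hat L_i^a-K_i=B_i^a+N_i^a+R_i^a,$$
where
$$B_i^a=E(L_i^a\mid X_i)-K_i,\qquad N_i^a=L_i^a-E(L_i^a\mid X_i),\qquad R_i^a=\hat L_i^a-L_i^a.$$
The terms $B_i^a$ and $N_i^a$ depend only on subject $i$. Given $X_i$, the terms $N_i^1$ and $N_i^2$ are independent and centred.

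**Lemma 2.** *Assume also (A2). Let $M\in\{1,n^{1/10}\}$ and $\Lambda=1+M^2m^{-1/2}$. Then*
$$E\|B_i^a\|^2\lesssim m^{-2}+\{m\log(eM)\}^{-3/2},$$
$$E(\|N_i^a\|^2\mid X_i)\lesssim\Lambda/m,\qquad n^{-1}\sum_i\|R_i^a\|^2=O_p(\Lambda/n).$$

*Proof.* Let $u=f_k\circ\Psi$ with $\|f_k\|\le1$. Then $u'=f_k'(\Psi)\Psi'$ and $u''=f_k''(\Psi)(\Psi')^2+f_k'(\Psi)\Psi''$. Condition (A2), a change of variables and Plancherel's identity give
$$\int(1+\omega^2)|\tilde u|^2d\omega\asymp\|u'\|_{L^2}^2+\|u''\|_{L^2}^2\lesssim1.\tag{9}$$
We have $(A_vu)'(x)=\int\tilde u(\omega)d_v(\omega)e^{\mathrm i\omega x}d\omega$. Also $d_{v_k}\lesssim1$ for $|\omega|\le m^{1/2}$, and $d_{v_k}\le M$ everywhere. The Cauchy–Schwarz inequality yields
$$\|(A_{v_k}u)'\|_\infty^2\lesssim\int\frac{d_{v_k}^2}{1+\omega^2}d\omega\lesssim\Lambda.$$
So $L_i^a$ is a Lipschitz function of its score vector, with constant $O(\Lambda^{1/2})$. With Lemma 1(ii), this proves the bound on $N_i^a$.

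Next, $|d_v-d_{v'}|\le M|v-v'|\omega^2/2$, and the difference vanishes for $|\omega|>m^{2/3}$. Hence
$$\|A_vu-A_{v'}u\|_\infty^2\lesssim M^2m^{2/3}(v-v')^2.$$
Together with the Lipschitz property and Lemma 1(iii), this proves the bound on $R_i^a$.

For the bias, Fourier inversion and Fubini's theorem give, for fixed $x$,
$$E(A_{v_k}u)(x+U_{ik}^a)-u(x)=\int\tilde u(\omega)\frac{d_{v_k}(\omega)\chi_k(\omega)-1}{\mathrm i\omega}e^{\mathrm i\omega x}d\omega.\tag{10}$$
By (9), its square is at most a constant times $I=\int|d_{v_k}\chi_k-1|^2\omega^{-4}d\omega$.

If $M=1$, then $|\chi_k-1|\lesssim\min(1,\omega^2/m)$ gives $I\lesssim m^{-3/2}$. If $M=n^{1/10}$, put $\Omega=\min\{m^{2/3},(2\log M/v_k)^{1/2}\}$, reading $1/0$ as $\infty$. On $|\omega|\le\Omega$ we apply (8). Elsewhere $|d_{v_k}\chi_k|\lesssim1$, by (8) and the definition of $d_v$. Thus
$$I\lesssim\Omega^3m^{-4}+\Omega m^{-6}+\Omega^{-3}\lesssim m^{-2}+(m\log n)^{-3/2}.$$
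Take $x=\bar z_{ik}^a$ in (10), and use $|u(\bar z_{ik}^a)-u(z_{ik})|\lesssim|\bar z_{ik}^a-z_{ik}|$ and Lemma 1(i). □

For a probability measure $Q$ on $[0,1]^s$, define the operator $T_Q$ on $\mathcal F^s$ by $\langle f,T_Qg\rangle=\int fg\,dQ$.

**Lemma 3.** *Uniformly in $Q$ and $0<\varrho\le1$, $\operatorname{tr}\{T_Q(T_Q+\varrho)^{-1}\}\lesssim\varrho^{-1/4}$.*

*Proof.* Let $\ell=\lceil\varrho^{-1/4}\rceil$. Consider the subspace on which $b=0$ and every $f_k$ vanishes at $0,1/\ell,\dots,1$. Its codimension is at most $s(\ell+1)+1$. On it, Rolle's theorem and the Cauchy–Schwarz inequality give $\|f\|_\infty\lesssim\ell^{-3/2}\|f\|$. The compression of $T_Q$ to this subspace therefore has trace $O(\ell^{-3})$. The operator in the lemma is dominated by both the identity and $T_Q/\varrho$, so its trace is $O(\ell+\ell^{-3}/\varrho)$. □

Write $\|g\|_\rho^2=\|g\|_P^2+\rho\|g\|^2$.

**Lemma 4.** *In the setting of Theorem 1 or Theorem 3(i), there is $V=O_p(1)$ such that, simultaneously for all $f,g\in\mathcal F^s$ and $a=1,2$,*
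$$\big|\|g\|_n^2-\|g\|_P^2\big|\le V\rho^{1/2}\|g\|\,\|g\|_\rho,\tag{11}$$
$$\Big|n^{-1}\sum_i\epsilon_i\hat L_i^ag\Big|\le V\rho^{1/2}\|g\|_\rho,\tag{12}$$
$$\Big|n^{-1}\sum_i(D_i^af)\,g(\boldsymbol\zeta_i)\Big|\le V\rho^{1/2}\|f\|\,\|g\|_\rho,\tag{13}$$
$$\Big|n^{-1}\sum_i(D_i^1f)(D_i^2g)\Big|\le V\rho\|f\|\,\|g\|.\tag{14}$$

*Proof.* Put $S=(T_P+\rho)^{-1/2}$, so that $\|S^{-1}g\|=\|g\|_\rho$. Lemma 3 and $\rho\gtrsim n^{-4/5}$ give
$$E\|SK_i\|^2\lesssim\rho^{-1/4}\lesssim n\rho.$$
As $\|K_i\|\lesssim1$, the centred average of $K_i\otimes SK_i$ has mean square $O(\rho)$. This proves (11), which implies $\|g\|_n\le O_p(1)\|g\|_\rho$ uniformly in $g$.

*The setting of Theorem 1.* We first check that
$$E\|B_i^a\|^2+\Lambda/n+\Lambda(nm)^{-1/2}\lesssim\rho.\tag{15}$$
The first term is covered by Lemma 2 and the restrictions on $m$. The second is at most $2n^{-4/5}$. For the third, only $n^{-3/10}m^{-1}$ needs attention. It is at most $(nm)^{-1/2}$ if $m\ge n^{2/5}$, and at most $n^{-1/10}m^{-3/2}$ otherwise. This proves (15). Lemma 2 now gives, uniformly in $f$,
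$$n^{-1}\sum_i\{(B_i^af)^2+(R_i^af)^2\}\le O_p(\rho)\|f\|^2.\tag{16}$$

For (12), the average of $\epsilon_iSK_i$ has mean square $O(\rho)$. Given all curves and measurement errors, the average of $\epsilon_iD_i^a$ has mean square at most
$$C_0n^{-2}\sum_i\|D_i^a\|^2=O_p\{\rho/n+\Lambda/(nm)\}=O_p(\rho^2).$$
Since $\rho^{1/2}\|g\|\le\|g\|_\rho$, these two bounds prove (12).

In (13), the contribution of $B_i^a+R_i^a$ is bounded by (16) and the Cauchy–Schwarz inequality. The average of $N_i^a\otimes SK_i$ has mean square $O\{\Lambda\rho^{-1/4}/(nm)\}=O(\rho)$, which bounds the rest.

In (14), products without a factor $N_i^a$ are bounded by (16). The averages of $N_i^1\otimes B_i^2$, $B_i^1\otimes N_i^2$ and $N_i^1\otimes N_i^2$ have independent centred summands. Their mean squares are at most a constant times
$$\frac{\Lambda}{nm}\max_{i,a}E\|B_i^a\|^2+\frac{\Lambda^2}{nm^2}\lesssim\rho^2.\tag{17}$$
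By the Cauchy–Schwarz inequality, the averages of $N_i^1\otimes R_i^2$ and $R_i^1\otimes N_i^2$ have norm $O_p\{\Lambda(nm)^{-1/2}\}=O_p(\rho)$.

*The setting of Theorem 3(i).* Now $\Lambda\le2$, $E\|B_i^a\|^2\lesssim m^{-3/2}$ and $n^{-1/2}m^{-1}\lesssim\rho$. Inequality (17), the bound for $N_i^a\otimes SK_i$ and the $R$ part of (16) remain valid. Three steps need new arguments.

First consider (12). The lower bound on the density and the one-dimensional interpolation inequality $\|g_k\|_\infty\lesssim\|g_k\|_{L^2}^{3/4}\|g_k\|^{1/4}$ give $\|g\|_\infty\lesssim\rho^{-1/8}\|g\|_\rho$. Since $\hat L_i^a$ is now a point evaluation, $\|S\hat L_i^a\|^2\lesssim\rho^{-1/4}\lesssim n\rho$. The conditional variance identity gives (12).

Second, consider the $B$ part of (16). Let $B_i^\circ$ be $B_i^a$ with $z_{ik}$ in place of $\bar z_{ik}^a$. Then $E\|B_i^a-B_i^\circ\|^2\lesssim m^{-2}$, and (10) gives $\|B_i^\circ\|^2\lesssim m^{-3/2}$. Each $z_{ik}$ has a bounded density. With $u_k=f_k\circ\Psi$, Plancherel's identity therefore gives
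$$E(B_i^\circ f)^2\lesssim\sum_k\int|\tilde u_k|^2|\chi_k-1|^2\omega^{-2}d\omega\lesssim m^{-2}\|f\|^2.$$
The centred average of $B_i^\circ\otimes B_i^\circ$ has norm $O_p(n^{-1/2}m^{-3/2})=O_p(\rho)$. This proves (16).

Third, consider the products of $N_i^1$ and $R_i^2$; the other pairing is symmetric. Let $\dot K_{ik}g=(g_k\circ\Psi)'(w_{ik}^2)$. By (9), $(g_k\circ\Psi)'$ is bounded and Hölder continuous of order $1/2$, with constants $O(\|g\|)$. Hence
$$R_i^2g=\sum_k(\dot K_{ik}g)\{\langle Z_i^2,\beta_k\rangle_{L^2}+\beta_{0k}\}+O\Big(\|g\|\sum_k|\hat w_{ik}^2-w_{ik}^2|^{3/2}\Big).$$
The tensors $N_i^1\otimes\dot K_{ik}\otimes(Z_i^2,1)$ are independent over $i$. Conditioning on $X_i$ and $e_i^2$ shows that they are centred, with mean square $O(1/m)$. By Lemma 1(iii), the linear term contributes $O_p(n^{-1}m^{-1/2})\|f\|\|g\|$ to (14). By the Cauchy–Schwarz inequality, the remainder contributes $O_p(m^{-1/2}n^{-3/4})\|f\|\|g\|$. Finally $m^{-1/2}n^{-3/4}\le m^{-2}+n^{-1}\lesssim\rho$. □

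**Proof of Theorems 1 and 3(i).** By (11), (13) and (14),
$$|q(g)-\|g\|_P^2|\le4V\rho^{1/2}\|g\|\,\|g\|_\rho\le\tfrac12\|g\|_\rho^2+8V^2\rho\|g\|^2.$$
Thus $\tfrac12\|g\|_\rho^2\le q(g)+(1+8V^2)\rho\|g\|^2$. Put $q_+(g)=q(g)+(\hat\kappa+\rho)\|g\|^2$, which is at least $\rho\|g\|^2$. It follows that
$$\hat\kappa\le(1+8V^2)\rho,\qquad\|g\|_\rho^2\le2(1+8V^2)\,q_+(g).\tag{18}$$

Now let $g=\hat f-f_0$ and $f_*=f_0-\bar y$. Then $\|f_*\|\lesssim J(f_0)+|n^{-1}\sum_i\epsilon_i|=O_p(1)$. Since $D_i^a$ annihilates constants, $y_i-\hat L_i^af_0=\epsilon_i-D_i^af_*$. Comparing (5) at $\hat f$ and $f_0$ gives
$$q_+(g)\le\frac1n\sum_i\sum_{a=1}^2(\epsilon_i-D_i^af_*)\hat L_i^{3-a}g+2(\hat\kappa+\rho)\|f_*\|\,\|g\|+\tau^2\sqrt s\,\|g\|.$$
By (12)–(14) and (18), the right-hand side is $O_p(\rho^{1/2})\|g\|_\rho$. Applying (18) again gives $\|g\|_\rho^2=O_p(\rho)$. Hence $\|g\|_P^2=O_p(\rho)$ and $\|g\|=O_p(1)$, and (11) gives $\|g\|_n^2=O_p(\rho)$. All the moment bounds used were uniform over the stated classes. □

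We turn to the lower bounds. Take standard normal measurement errors and
$$X(t)=z+\sum_{k=2}^s\xi_k\sqrt2\cos\{(k-1)\pi t\}.$$
The coefficients are independent, $\xi_k\sim N(0,2^{1-k})$, and $z$ has a symmetric law $F$ with variance one. Either $F=N(0,1)$, or $F$ is obtained from a symmetric measure $F_0$ of mass $1/2$ on $[-1,1]$. In the latter case we add mass $1/4$ at each of $\pm x_0$, choosing $x_0\in[1,\sqrt2]$ to make the variance one. Conditions (B1)–(B3) hold.

Let $u_1,u_2,\dots$ be smooth functions supported in $[-1,1]$, with the sets $\{u_j\ne0\}$ disjoint. For signs $\sigma=(\sigma_j)$, put
$$u_\sigma=\sum_j\sigma_ju_j,\qquad f_\sigma(\boldsymbol\zeta)=u_\sigma\{\Psi^{-1}(\zeta_1)\}.$$
Since $\Psi'$ is bounded below on $[-1,1]$, (A2) gives $J(f_\sigma)+\|u_\sigma\|_\infty\lesssim\|u_\sigma''\|_{L^2}$. Each construction below has $\|u_\sigma''\|_{L^2}\lesssim\gamma$, where $\gamma$ is a sufficiently small constant. Thus $J(f_\sigma)\le C_0$ and $\|u_\sigma\|_\infty\le1/4$.

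Given $X$, the response has law $\pi_\theta$ with $\theta=u_\sigma(z)$. We use either $N(\theta,1)$ or the three-point law
$$\pi_\theta(\pm2)=(1\pm\theta)^2/8,\qquad\pi_\theta(0)=(3-\theta^2)/4.$$
Both have mean $\theta$ and variance one, so these models belong to $\mathcal P$.

For $m\ge s$ the cosines sum to zero on the grid. The average $W$ of a subject's measurements is therefore $z$ plus an independent $N(0,\delta^2)$ error, with $\delta^2=1/(2m)$. The deviations of the measurements from $W$ are independent of $(z,W,y)$, and their law does not involve $\sigma$.

Let $Q_\sigma$ be the law of $(W,y)$. Let $H_j$ be the supremum of the squared Hellinger distance $\int(\sqrt{dQ_\sigma}-\sqrt{dQ_{\sigma'}})^2$ over pairs that differ only in coordinate $j$.

**Lemma 5.** *(i) $H_j\lesssim E[\{E(|u_j(z)|\mid W)\}^2]$. For the three-point law, the absolute value may be omitted.*

*(ii) Let the response be normal. Suppose that $F$ restricted to $\{u_j\neq0\}$ consists of two atoms $x\pm h$ of mass $p/2$ each, and that $u_j(x\pm h)=\pm\alpha$. Then $H_j\le2p(\alpha h/\delta)^2$.*

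*(iii) Suppose that $H_j\le1/(4n)$ for all $j$ in a set $\mathcal J$. Let $\alpha>0$, and suppose that $\mathcal A=\bigcup_{j\in\mathcal J}\{|u_j|\ge\alpha\}$ has mass $p=F(\mathcal A)\ge1/n$. If the signs are independent and uniform, every estimator satisfies*
$$E_\sigma\Pr\nolimits_\sigma\big(\|\check f-f_\sigma\|_*^2\ge p\alpha^2/16\big)\ge2^{-9}.$$

*Proof.* For parts (i) and (ii) we use $(\sqrt t-\sqrt{t'})^2\le(t-t')^2/(t+t')$.

(i) For each response family there are functions $\underline\pi,\overline\pi$ with $\int\overline\pi^2/\underline\pi<\infty$ such that, for $|\theta|\le1/4$,
$$\pi_\theta\ge\underline\pi,\qquad|\pi_\theta-\pi_{-\theta}|\le|\theta|\,\overline\pi.$$
Constants suffice for the three-point law. For the normal law, take $\underline\pi=\pi_0(y)e^{-|y|/4-1/32}$ and $\overline\pi=2|y|e^{|y|/4}\pi_0(y)$.

The two conditional densities of $y$ given $W$ are thus at least $\underline\pi$, and they differ by at most $E(|u_j|\mid W)\overline\pi$. Integration proves the claim. For the three-point law, $\pi_\theta-\pi_{-\theta}$ is linear in $\theta$, so $|E(u_j\mid W)|$ may be used instead.

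(ii) The two laws share a component of mass $1-p$. By convexity, it suffices to bound the distance between the other components and multiply by $p$. Put $t=h/\delta$ and $w=(W-x)/\delta$. Their densities relative to the standard normal law of $(w,y)$ are $e^{-(t^2+\alpha^2)/2}\cosh(tw\pm\alpha y)$. With $Z$ standard normal, their squared distance is at most
$$2\prod_{r\in(t,\alpha)}e^{-r^2/2}E\frac{\sinh^2(rZ)}{\cosh(rZ)}\le2t^2\alpha^2,$$
where the product has one factor for $r=t$ and one for $r=\alpha$. We used $\sinh^2x/\cosh x\le x\sinh x$ and $E\{rZ\sinh(rZ)\}=r^2e^{r^2/2}$.

(iii) Let $T$ be the fraction of subjects for which $z_i\in\mathcal A$ and $|\check f(\boldsymbol\zeta_i)-f_\sigma(\boldsymbol\zeta_i)|\ge\alpha$. Fix $i$, condition on a value of $X_i$ with $|u_j(z_i)|\ge\alpha$ for some $j\in\mathcal J$, and flip $\sigma_j$.

The response $y_i$ contributes at most $2\theta^2\le1/8$ to the squared Hellinger distance between the two conditional laws of the data. The other subjects contribute at most $1/4$. The total variation distance is therefore below $3/4$. The two target values differ by at least $2\alpha$, so the two probabilities of an error of size at least $\alpha$ sum to at least $1/4$.

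Averaging over $X_i$ and $\sigma$ gives $ET\ge p/8$. Also $ET^2\le p^2+p/n\le2p^2$. The Paley–Zygmund inequality yields
$$\Pr(T\ge p/16)\ge(ET)^2/(4ET^2)\ge2^{-9},$$
and $\|\check f-f_\sigma\|_n^2\ge\alpha^2T$. For the population norm, let $T$ be the probability of the same event for a fresh curve, given the data and $\sigma$. Then $ET\ge p/8$ as before and $T\le p$, so the same argument applies. □

**Proof of Theorems 2 and 3(ii).** Fix a smooth $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. For Theorem 2(i) it suffices to obtain each term of (6) separately. Responses are normal except for the third term.

*The first term.* Take $F=N(0,1)$, $\alpha=\gamma\ell^{-2}$ and
$$u_j(x)=\alpha\psi(2\ell x-2j+1),\qquad j=1,\dots,\ell.$$
Then $\|u_\sigma''\|_{L^2}\lesssim\gamma$ and $p\gtrsim1$. Lemma 5(i) and Jensen's inequality give $H_j\lesssim Eu_j(z)^2\lesssim\gamma^2\ell^{-5}$. With $\ell=\lceil n^{1/5}\rceil$, Lemma 5(iii) gives a bound of order $n^{-4/5}$.

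*Theorem 3(ii).* Use the same family. The conditional density of $z$ given $W$ is $O(1/\delta)$. Hence $E(|u_j|\mid W)$ is bounded by a constant times $\gamma\ell^{-3}/\delta$, and its mean is $O(\gamma\ell^{-3})$. So $H_j\lesssim\gamma^2\ell^{-6}/\delta$. Taking $\ell=\lceil(n/\delta)^{1/6}\rceil$ gives $\alpha^2\asymp n^{-2/3}m^{-1/3}$.

*The second term.* Let $h=(nm)^{-1/4}$, let $F_0$ put mass $1/4$ at each of $\pm h$, and take the single function $u_1(x)=\gamma x\psi(x)$. Then $\alpha=\gamma h$ and $p=1/2$. Lemma 5(ii) gives $H_1\le2\gamma^2/n$, so Lemma 5(iii) gives a bound of order $(nm)^{-1/2}$.

*The third term.* Let $\ell=\lceil\log n\rceil$, $h=\delta/(2\sqrt\ell)$ and $\mathcal N=\{0,\pm1,\dots,\pm\ell\}\cup\{\pm1/2\}$. For $x\in\mathcal N$ put
$$a_x=(\ell!)^2\Big/\prod_{x'\in\mathcal N\setminus\{x\}}(x-x').$$
These weights are proportional to those of a divided difference of order $2\ell+2$. Hence $\sum_xa_xx^r=0$ for $0\le r\le2\ell+1$. They satisfy $a_{-x}=a_x$ and $|a_0|=4$. For integer $x$,
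$$|a_x|=\frac{(\ell!)^2}{(\ell+x)!\,(\ell-x)!\,|x^2-1/4|}\le\frac1{|x^2-1/4|}.$$
The identity for $r=0$ then gives $|a_{\pm1/2}|\le4$. Consequently $\sum_x|a_x|\le16$ and $A:=\sum_x|a_x|^{2/3}\asymp1$.

Let $F_0(\{hx\})=|a_x|^{2/3}/(2A)$, $\alpha=\gamma h^{3/2}$ and
$$u_1(t)=\alpha\sum_{x\in\mathcal N}\operatorname{sgn}(a_x)|a_x|^{1/3}\psi\{4(t/h-x)\}.$$
Since $m\ge(\log n)^3$, both $F_0$ and $u_1$ are supported in $[-1,1]$ for large $n$. The bumps do not overlap, so $\|u_1''\|_{L^2}^2\lesssim\alpha^2h^{-3}A\lesssim\gamma^2$. The atom at zero shows that $p\gtrsim1$. It also shows that the density of $W$ is at least a constant times the $N(0,\delta^2)$ density $\varphi_\delta$.

With three-point responses, Lemma 5(i) gives
$$\begin{aligned}H_1&\lesssim\alpha^2\int\frac{\{\sum_xa_x\varphi_\delta(w-hx)\}^2}{\varphi_\delta(w)}dw=\alpha^2\sum_{x,x'}a_xa_{x'}e^{h^2xx'/\delta^2}\\&=\alpha^2\sum_{r\ge0}\frac{(h/\delta)^{2r}}{r!}\Big(\sum_xa_xx^r\Big)^2\lesssim\alpha^2\sum_{r\ge2\ell}\frac{(\ell/4)^r}{r!}\lesssim\frac{\gamma^2}{n^2}.\end{aligned}$$
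The last step uses $(\ell/4)^r/r!\le(e/8)^r\le e^{-r}$ for $r\ge2\ell$. Lemma 5(iii) gives a bound of order $\alpha^2\asymp(m\log n)^{-3/2}$. This completes Theorem 2(i).

*Theorem 2(ii).* Since $\liminf m/n^{3/5}=0$, we can choose $n_1<n_2<\cdots$ such that $m_{n_j}\ge s$ and, with $h_j=(n_jm_{n_j})^{-1/4}$,
$$n_j\ge2^{j+2},\qquad h_j\le2^{-j-3},\qquad h_j^2\ge16^jn_j^{-4/5}.$$
Let $F_0$ put mass $2^{-j-3}$ at each of the four points $\pm2^{-j}\pm h_j$, for every $j\ge1$. Put
$$u_j(x)=\gamma2^{-j}(x-2^{-j})\,\psi\{2^{j+2}(x-2^{-j})\}.$$
The supports are disjoint and $\|u_j''\|_{L^2}^2\lesssim\gamma^22^{-j}$. Each $\sigma$ therefore defines a fixed member of $\mathcal P$.

At sample size $n_j$, apply Lemma 5 with $\mathcal J=\{j\}$, $p=2^{-j-2}$ and $\alpha=\gamma2^{-j}h_j$. Part (ii) gives $H_j\le\gamma^2/n_j$. Part (iii) then gives, for a constant $c>0$,
$$E_\sigma\Pr\nolimits_\sigma\big(\|\check f_{n_j}-f_\sigma\|_*^2\ge c\,2^jn_j^{-4/5}\big)\ge2^{-9}.$$
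By the reverse Fatou lemma, there is a $\sigma$ for which the upper limit of these probabilities is at least $2^{-9}$. For that model the error is not $O_p(n^{-2/5})$. □

**Proof of Proposition 1.** Write $|g|_n^2=n^{-1}\sum_ig(\hat{\boldsymbol\zeta}_i)^2$, and note that $\|g\|\lesssim|g|_n+J(g)$. Condition on the curves and measurement errors, and apply Lemma 3 to the empirical law of the $\hat{\boldsymbol\zeta}_i$. Fix $0<\varrho\le1$ and $\eta>0$. By the variance identity and Markov's inequality, with probability at least $1-\eta$,
$$\Big|n^{-1}\sum_i\epsilon_ig(\hat{\boldsymbol\zeta}_i)\Big|\le C(\eta n)^{-1/2}\varrho^{-1/8}\{|g|_n+\varrho^{1/2}J(g)\}\quad\text{for all }g\in\mathcal F^s.\tag{19}$$

(i) For $g=\hat f_{\rm pl}-f_0$, comparison with $f_0$ gives
$$|g|_n^2+\tau^2J(g)\le\frac2n\sum_i\epsilon_ig(\hat{\boldsymbol\zeta}_i)+CJ(f_0)\Delta_n|g|_n+2\tau^2J(f_0).$$
Take $\varrho=c_\eta(n\tau^4)^{4/3}$. For small enough $c_\eta$, we have $\varrho\le1$ and the coefficient of $J(g)$ in (19) is at most $\tau^2/4$. Hence
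$$|g|_n^2+\tau^2J(g)=O_p\{n^{-1}(n\tau^4)^{-1/3}+J(f_0)^2\Delta_n^2+\tau^2J(f_0)\}.$$
Both assertions follow from $\|g\|_n\le|g|_n+CJ(g)\Delta_n$ and $\Delta_n\le\sqrt s$.

(ii) Use the model for the second term above, with $\sigma_1=1$ and with $h=\delta$. The estimated score is $\Psi(W_i)$. Put
$$U_i=W_i-z_i,\qquad u=\hat f_{\rm pl}\circ\Psi,\qquad\vartheta_i=u(W_i)-u(z_i).$$
Suppose that (7) holds. We have $n^{-2/5}=o(\delta)$, and $F$ has four atoms of mass $1/4$. Hence $u(\pm\delta)=\pm\gamma\delta+o_p(\delta)$ and $u(\pm x_0)=o_p(\delta)$.

By (9), $u'$ is bounded and Hölder continuous of order $1/2$, with constants $O_p(1)$. The mean value theorem gives $u'(\pm\delta)=\gamma+o_p(1)$. Uniformly in $i$, we also have $\vartheta_i=u'(z_i)U_i+O_p(1)|U_i|^{3/2}$. Summing separately over the four atoms yields
$$n^{-1}\sum_i\vartheta_i^2\ge\{\gamma^2/2+o_p(1)\}\delta^2,\qquad n^{-1}\sum_i\vartheta_iu(z_i)=o_p(\delta^2),\qquad|\hat f_{\rm pl}|_n=O_p(\delta).\tag{20}$$

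The criterion at $t\hat f_{\rm pl}$ is minimized at $t=1$. Differentiating in $t$ gives $\sum_i\{y_i-u(W_i)\}u(W_i)\ge0$, whatever the value of $\tau$. Equivalently,
$$\frac1n\sum_i\vartheta_i^2\le\frac1n\sum_i\epsilon_iu(W_i)+\frac1n\sum_i\{u_1(z_i)-u(z_i)\}u(W_i)-\frac1n\sum_i\vartheta_iu(z_i).$$
By (19) with $\varrho=\delta^2$, the first term on the right is $O_p(n^{-1/2}\delta^{3/4})=o_p(\delta^2)$. The second is $o_p(\delta^2)$ by the Cauchy–Schwarz inequality, and the third is $o_p(\delta^2)$ by (20). This contradicts the first bound in (20). □
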